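# Sharp Limits of Memoryless Stochastic Descent with a Fixed Batch Size in $L^p$ and Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic steepest descent method of Chada and Herbert turns sampled derivatives into a direction in a Banach space. Its convergence theorem is conditional, and controls an expected directional derivative rather than the norm of the derivative. We determine how small this norm can be made, in the worst case, by any rule which maps the current batch of $m$ derivatives to a direction in the unit ball, without access to the iterate or to earlier samples. We consider smooth problems with bounded derivatives on $L^p$ and $W_0^{1,p}$, and square-summable step sizes with partial sum $T$. For $2<p<\infty$ and $T\ge\max\{3,m^4\}$, the optimal error has order $(m\min\{m,\log T\})^{-1/p}$. Thus every fixed batch size leaves an error floor. The best floor has order $m^{-2/p}$, whereas steepest descent for the batch mean can stall at order $m^{-1/p}$. For $1<p<2$, two samples per step are necessary and sufficient for the worst-case error to tend to zero.

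## 1. Introduction

Let $\mathcal X$ be a Banach space and $(\Omega,\mathcal F,\mathbb P)$ a probability space. We look for stationary points of
$$\mathcal J(u)=\mathbb E[j(\cdot,u)],\qquad j\colon\Omega\times\mathcal X\to\mathbb R,$$
using samples of the derivative $j_u(\xi,u)\in\mathcal X^*$.

The stochastic steepest descent method (SSD) of Chada and Herbert [3] sets $u_{n+1}=u_n+t_nv_n$, where $v_n$ minimizes a sampled derivative over the unit ball. Their theorem assumes that
$$\mathcal K_n:=\mathbb E\big[\mathcal J'(u_n)[v_n]\,\big|\,\mathcal F_n\big]\le0,$$
and concludes that $\min_{n\le N}(-\mathcal K_n)=\mathcal O(1/T_N)$ almost surely, where $T_N=\sum_{n\le N}t_n$. They ask when the assumption holds, and note that a batch of samples may be drawn at each step. Their PDE examples are posed in $W_0^{1,p}$ and $L^p$, with $p=4$ in the non-Hilbertian experiments.

For stochastic gradient descent (SGD) in a Hilbert space, $-\mathcal K_n=\|\mathcal J'(u_n)\|^2$, so one sample per step gives a rate for the derivative itself. We ask whether a larger fixed batch, combined with a better choice of direction, can do the same in these Banach spaces.

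### 1.1. Literature review

The bias of steepest descent directions is well known. Counterexamples for sign descent and minibatch steepest descent appear in [7, 9], and [18] gives a dimension-dependent lower bound for normalized steepest descent in $\ell^\infty$. These results concern particular updates. The lower bounds of Arjevani et al. [1] cover all algorithms, but count the total number of samples in Euclidean space, where there is no error floor.

On the positive side, Luo et al. [12] analyse stochastic $\ell^p$ descent for $p>2$ with bounded sample gradients. Their bound has a residual proportional to $m^{-1/2}$ times the sum of the coordinatewise standard deviations. Batch sizes for other norms are studied in [14, 16]. Standard remedies for bias use growing batches, momentum [4], or batches of random size [2]. We know of no earlier result which optimizes over all directions computable from a fixed batch in these spaces.

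We borrow several ideas.

- The unitary operator in Lemma 3.6, and its approximate eigenvector, come from the quantum mean estimator of Kothari and O'Donnell [8]. The exponent $2/p$ appears in Heinrich's work on quantum summation [5]. Our algorithm is classical.
- Lemma 3.7 is modelled on the partial swaps of Lloyd, Mohseni and Rebentrost [11].
- Choosing a scaling or a direction independently of the sample which multiplies it is an established device [10, 19].
- Minimax duality and the three-lines theorem are used for statistical lower bounds by Polyanskiy and Wu [15]. Logarithmic gains in effective sample size are familiar from functional estimation [6].

### 1.2. Main Theorem

Let $\mathcal R(m,N)$ be the smallest worst-case value of $\mathbb E\min_{n\le N}\|\mathcal J'(u_n)\|_{\mathcal X^*}$ among rules which compute $v_n$, with $\|v_n\|\le1$, from the $m$ current derivative samples alone. The worst case is over problems whose sample derivatives are bounded by $1$ and $1$-Lipschitz, and whose initial gap is at most $1$. Section 2 gives the precise definitions.

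**Theorem.** *Let $U$ be a bounded Lipschitz domain, let $\mathcal X=L^p(U)$ or $W_0^{1,p}(U)$, and put $q=p/(p-1)$. Suppose that $t_n>0$, $\sum t_n=\infty$ and $\sum t_n^2\le2$. There are $c,C>0$, depending only on $\mathcal X$, for which the following hold.*

*(a) Let $2<p<\infty$. For every $m\ge1$,*
$$c\,\big(m\min\{m,\log T_N\}\big)^{-1/p}\le\mathcal R(m,N)\le C\,\big(m\min\{m,\log T_N\}\big)^{-1/p}.$$
*The lower bound holds when $T_N\ge3$, and the upper bound when $T_N\ge\max\{3,m^4\}$.*

*(b) Let $1<p<2$. For every $N$,*
$$\mathcal R(1,N)\ge c,\qquad \mathcal R(2,N)\le C\,T_N^{-1/\max\{q,2p\}}.$$

We highlight the following points.

- The lower bounds hold already for convex problems with additive noise. For $p>2$, no modification of SSD within this class has a uniform rate for $\|\mathcal J'(u_n)\|$ tending to zero.
- The rules attaining the upper bounds satisfy $\mathcal K_n\le0$ automatically.
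- For $p>2$, averaging the batch is not optimal. It can stall at order $m^{-1/p}$, while the best floor is $m^{-2/p}$. Guaranteeing the latter order requires $T_N$ exponential in $m$.
- We also prove almost sure bounds along the whole sequence of iterates, under local assumptions (Theorem 3.11).

### 1.3. Outline

Section 2 describes the problems and methods. Section 3 proves the lower and upper bounds under two geometric conditions on $\mathcal X$. Section 4 verifies these conditions for the spaces above and compares the result with SSD. Section 5 concludes.

## 2. Background material

Throughout, $1<p<\infty$ and $q=p/(p-1)$. The step sizes are deterministic and satisfy the assumptions of the Main Theorem.

**Definition 2.1 (Admissible problem).** We call $j$ admissible if

1. each $j(\xi,\cdot)$ is Fréchet differentiable, with $\|j_u(\xi,u)\|\le1$ and $\|j_u(\xi,u)-j_u(\xi,u')\|\le\|u-u'\|$;
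2. each $j(\cdot,u)$ is integrable and each $j_u(\cdot,u)$ is strongly measurable;
3. $\mathcal J(0)-\inf\mathcal J\le1$.

For such a problem, $\mathcal J'(u)=\mathbb E[j_u(\cdot,u)]$.

**Definition 2.2 (Batch rule).** A batch-$m$ rule is a sequence of Borel maps
$$\Phi_n\colon (B_{\mathcal X^*})^m\times[0,1]\to B_{\mathcal X},$$
where $B_{\mathcal X}$ and $B_{\mathcal X^*}$ are the closed unit balls. The last argument is a random seed.

**Algorithm 1 (Descent with a batch rule).** Set $u_1=0$ and draw a uniform seed $\zeta$. For $n=1,2,\dots$:

1. Draw $\xi_{n,1},\dots,\xi_{n,m}$ independently of each other and of the past.
2. Compute $G_{n,i}=j_u(\xi_{n,i},u_n)$ and $v_n=\Phi_n(G_{n,1},\dots,G_{n,m},\zeta)$.
3. Set $u_{n+1}=u_n+t_nv_n$.

This includes SSD and, in a Hilbert space, SGD. It excludes momentum in $\mathcal X^*$ and general mirror descent, which use earlier samples or the iterate. We let $\mathcal F_n$ be generated by $\zeta$ and the draws before step $n$, and define
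$$\mathcal R(m,N)=\inf_{\Phi}\ \sup_{j\text{ admissible}}\ \mathbb E\min_{n\le N}\|\mathcal J'(u_n)\|.$$
In particular, the rule may depend on $N$ and on the step sizes.

**Definition 2.3 (Geometric conditions).** Let $\kappa\ge1$.

- **(G1)** For every $d$ there is a linear map $\Gamma_d\colon\mathcal X\to\ell_p^d$ with $\|\Gamma_d\|\le1$ and $\|a\|_q\le\kappa\|\Gamma_d^*a\|$ for all $a\in\ell_q^d$.
- **(G2)** For some $\sigma$-finite measure $\nu$ there is a linear map $Q\colon L^p(\nu)\to\mathcal X$ with $\|Q\|\le1$ and $\|g\|\le\kappa\|Q^*g\|_q$ for all $g\in\mathcal X^*$.

The lower bounds use only (G1), and the upper bounds only (G2). Constants $c,C$ depend only on $p$ and $\kappa$.

We will use the following version, in expectation, of the estimate in [3].

**Lemma 2.4.** *For every admissible problem and every batch rule, $\mathbb E\min_{n\le N}(-\mathcal K_n)\le2/T_N$.*

*Proof.* Smoothness gives $\mathcal J(u_{n+1})\le\mathcal J(u_n)+t_n\mathcal J'(u_n)[v_n]+t_n^2/2$. Summing and taking expectations yields $\mathbb E\sum_{n\le N}t_n(-\mathcal K_n)\le2$. ∎

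The sign of $\mathcal K_n$ is easy to arrange with one extra sample. Let $V$ be a random direction, independent of a sample $G$ with mean $g$. Then $v=-G[V]V$ satisfies
$$\mathbb E\,g[v]=-\mathbb E\big(g[V]\big)^2\le0.\tag{2.1}$$
The difficulty is to make this quantity control $\|g\|$.

## 3. Theory

We first prove the lower bounds, then construct the rules which attain them.

### 3.1. Distributions which hide their mean

Let $\mathcal P$ be the set of finitely supported probability measures on $\mathbb R$. For $\mu\in\mathcal P$, write $\bar\mu$ for its mean, $s(\mu)=\int|w|^q\,d\mu$, and $\mathbb E_\mu$ for integration against $\mu^{\otimes m}$.

A *prior* is a finitely supported probability measure $\rho$ on $\mathcal P$. Draw $\mu\sim\rho$ and then $W_1,\dots,W_m$ independently from $\mu$. Put
$$\gamma=\bar\mu,\qquad\hat\gamma=\mathbb E[\gamma\mid W_1,\dots,W_m].$$
We call $\rho$ *$(m,\eta,\lambda)$-hard* if
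$$\mathbb E|W_1|^q=1,\qquad\mathbb E|\gamma|^q>\eta,\qquad\mathbb E|\hat\gamma|^q\le\lambda^{-q}.$$
For large $\lambda$, the batch then predicts a mean near zero, although the true mean is not small.

**Lemma 3.1.** *Let $0<\eta<1$ and $\lambda\ge1$. If no $(m,\eta,\lambda)$-hard prior exists, then there is $\phi\colon\mathbb R^m\to\mathbb R$ such that*
$$q\,\bar\mu\,\mathbb E_\mu\phi\ \ge\ |\bar\mu|^q-\eta\,s(\mu)+(q-1)\lambda^{-p}\,\mathbb E_\mu|\phi|^p\qquad\text{for all }\mu\in\mathcal P.\tag{3.1}$$

*Proof.* Let $\Lambda(\phi,\mu)$ be the left side of (3.1) minus the right side. Given a prior $\rho$, choose $\phi=\lambda^q\operatorname{sgn}(\hat\gamma)|\hat\gamma|^{q-1}$, and set $\phi=0$ at batches of probability zero. Since $pq-p=q$,
$$\int\Lambda(\phi,\mu)\,d\rho=\lambda^q\mathbb E|\hat\gamma|^q-\mathbb E|\gamma|^q+\eta\,\mathbb E|W_1|^q.$$
This is nonnegative. Otherwise we could rescale the real line so that $\mathbb E|W_1|^q=1$, and Jensen's inequality $\mathbb E|\gamma|^q\le1$ would show that the rescaled prior is hard.

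Fix a finite set $\mathcal M\subset\mathcal P$. Consider priors on $\mathcal M$, and functions $\phi$ on the finite set $\bigcup_{\mu\in\mathcal M}(\operatorname{supp}\mu)^m$ bounded by $\lambda^q\max_{\mathcal M}|\bar\mu|^{q-1}$. Both form compact convex sets in finite dimensions. The function $\int\Lambda\,d\rho$ is continuous, concave in $\phi$ and linear in $\rho$. The minimax theorem therefore gives $\phi_{\mathcal M}$ satisfying (3.1) for all $\mu\in\mathcal M$. Extend it by zero.

For $w\in\mathbb R^m$, let $\mu_w$ be the empirical measure of its coordinates. As $p>1$, inequality (3.1) for $\mu_w$ bounds $|\phi_{\mathcal M}(w)|$ independently of $\mathcal M$, once $\mu_w\in\mathcal M$. Hence $\phi_{\mathcal M}$ has a finite pointwise limit along an ultrafilter refining the order by inclusion. Each instance of (3.1) involves finitely many values of $\phi$, so it passes to the limit. ∎

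We rule out such a function using an inequality of Markov type.

**Lemma 3.2.** *Let $0<\beta<1$, $\ell\ge1$, $k=\sqrt{m\min\{m,\ell\}}$ and $0<\tau\le1/(4k^2)$. Let*
$$P(t)=\sum_{i=0}^m b_i\binom mi t^i(1-t)^{m-i},$$
*and define $\widetilde P$ in the same way with coefficients $|b_i|$. Suppose that, on $[0,1]$,*
$$|P(t)|\le(1+t/\tau)^\beta,\qquad\widetilde P(t)\le e^\ell(1+t/\tau)^\beta.$$
*Then $|P(\tau)-P(0)|\le200\,(k^2\tau)^{1-\beta}$.*

*Proof.* The function $F(\theta)=P(\sin^2\theta)$ is entire and even. For $\theta=x+\mathrm iy$,
$$|\sin\theta|^2+|\cos\theta|^2=\cosh2y,\qquad t':=\frac{|\sin\theta|^2}{\cosh2y}\le x^2+\tanh^2y\le|\theta|^2.$$
Consequently
$$|F(\theta)|\le(\cosh2y)^m\widetilde P(t')\le e^\ell(\cosh2y)^m(1+|\theta|^2/\tau)^\beta.$$

For $y\ge0$, the number $1-\mathrm i\theta/\sqrt\tau$ has positive real part and squared modulus at least $1+|\theta|^2/\tau$. Thus
$$H(\theta)=F(\theta)(1-\mathrm i\theta/\sqrt\tau)^{-2\beta}$$
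is holomorphic there, with $|H|\le e^\ell(\cosh2y)^m$, and $|H|\le1$ on the real axis.

Put $Y=\ell/k$. Then $m\log\cosh2Y\le2m\min\{Y,Y^2\}\le2\ell$. The three-lines theorem gives $|H|\le e^{3ky}$ for $0\le y\le Y$. Since $Y\ge1/k$ and $F$ is even,
$$|F(\theta)|\le e^3\Big(1+\frac1{k\sqrt\tau}\Big)^{2\beta}\le4e^3(k^2\tau)^{-\beta}\qquad\text{for }|\theta|\le1/k.$$
The function $F-F(0)$ vanishes to second order at zero. By the Schwarz lemma, on this disc
$$|F(\theta)-F(0)|\le8e^3(k^2\tau)^{-\beta}k^2|\theta|^2.$$
Take $\theta=\arcsin\sqrt\tau\le\frac\pi3\sqrt\tau$. ∎

**Proposition 3.3.** *Let $\lambda\ge3$. An $(m,\eta,\lambda)$-hard prior exists in each of the following cases:*

*(a) $p>2$, $m\ge1$ and $\eta=c\,(m\min\{m,\log\lambda\})^{-(q-1)}$;*

*(b) $p<2$, $m=1$ and $\eta=c$.*

*Proof.* (a) Here $1<q<2$. Choose $c_0\in(0,1/4)$ with $200c_0^{2-q}<1/4$, and set
$$\ell=4\log\lambda,\qquad k^2=m\min\{m,\ell\},\qquad\tau=c_0/k^2,\qquad\eta=\tau^{q-1}/6.$$
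It suffices to treat this $\eta$. Suppose there is no hard prior, and take $\phi$ from Lemma 3.1. Define
$$h(\mu)=\max\big\{|\bar\mu|,\ (\tau^{q-1}s(\mu))^{1/q}\big\}.$$
With $x=(\mathbb E_\mu|\phi|^p)^{1/p}$, inequality (3.1) gives
$$(q-1)\lambda^{-p}x^p\le q\,h(\mu)x+h(\mu)^q.$$
So either $x\le h(\mu)^{q-1}$ or $x^{p-1}\le\frac{q+1}{q-1}\lambda^ph(\mu)$. As $\big(\frac{q+1}{q-1}\big)^{q-1}\le3$, in both cases
$$\mathbb E_\mu|\phi|\le3\lambda^qh(\mu)^{q-1}.$$
In particular,
$$A_0=\sup_{\mu\ne\delta_0}\frac{|\mathbb E_\mu\phi|}{h(\mu)^{q-1}}$$
is finite. Taking $\mu=\delta_1$ in (3.1) shows that $A_0\ge1/3$. Since $9\lambda^q\le e^\ell$,
$$\mathbb E_\mu|\phi|\le e^\ell A_0h(\mu)^{q-1}.\tag{3.2}$$

Choose $\mu\ne\delta_0$ with $|\mathbb E_\mu\phi|\ge\frac12A_0h^{q-1}$, where $h=h(\mu)$. Let $\varsigma$ be the sign of $\mathbb E_\mu\phi$. We add a distant atom of the opposite sign:
$$\mu_t=(1-t)\mu+t\,\delta_{-2\varsigma h/\tau},\qquad0\le t\le1.$$
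Then
$$|\bar\mu_t|\le h(1+2t/\tau),\qquad\tau^{q-1}s(\mu_t)\le h^q(1+2^qt/\tau),\tag{3.3}$$
and hence $h(\mu_t)\le2h(1+t/\tau)$.

Let $P(t)=\mathbb E_{\mu_t}\phi/(2A_0h^{q-1})$. It has the form in Lemma 3.2. Its coefficient $b_i$ is the conditional mean of $\phi/(2A_0h^{q-1})$, given that exactly $i$ samples come from the added component. The definition of $A_0$ and (3.2) verify the two hypotheses of that lemma with $\beta=q-1$. Therefore $|P(\tau)-P(0)|<1/4$. Since $\varsigma P(0)\ge1/4$, we obtain $\varsigma\,\mathbb E_{\mu_\tau}\phi>0$.

On the other hand, $\varsigma\bar\mu_\tau\le-h$. The left side of (3.1) at $\mu_\tau$ is thus negative. By (3.3), its right side is at least $h^q\big(1-(1+2^q)/6\big)>0$. This is a contradiction.

(b) Here $q>2$. Put $M=8^{1/(q-2)}$ and $\eta=\frac12(2M)^{-q}$, and suppose that $\phi$ satisfies (3.1). For $w\ne0$, write $\phi(w)=a(w)\operatorname{sgn}(w)|w|^{q-1}$. Taking $\mu=\delta_w$ gives $a(w)\ge(1-\eta)/q>0$.

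Choose $w$ with $a(w)\le2\inf a$. Let $t=1/(4M)$ and $\mu=(1-t)\delta_w+t\delta_{-Mw}$. Then $\bar\mu/w\ge1/2$, whereas
$$\operatorname{sgn}(w)\,\mathbb E_\mu\phi=|w|^{q-1}\big((1-t)a(w)-2a(-Mw)\big)\le0.$$
The left side of (3.1) is nonpositive, and the right side is at least $|w|^q(2^{-q}-\eta M^q)>0$. Lemma 3.1 completes the proof. ∎

### 3.2. The lower bound

**Theorem 3.4.** *Suppose that (G1) holds, and put $T=\max\{3,T_N\}$. For every batch-$m$ rule there is an admissible problem, convex in $u$ and with finitely supported additive noise, such that with probability at least $1/2$,*
$$\min_{n\le N}\|\mathcal J'(u_n)\|\ge\begin{cases}c\,(m\min\{m,\log T\})^{-1/p}&\text{if }p>2,\\ c&\text{if }p<2\text{ and }m=1.\end{cases}$$

*Proof.* Take a hard prior $\rho$ from Proposition 3.3 with $\lambda=2T$. Let $b$ bound the absolute values of all atoms of the measures in its support.

*The problem.* Draw $\boldsymbol\mu=(\mu_1,\dots,\mu_d)$ with independent entries of law $\rho$. Given $\boldsymbol\mu$, draw independent $W^i\sim\mu_i$ and set
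$$Y=d^{-1/q}(W^1,\dots,W^d),\qquad Y'=Y\mathbf 1_{\{\|Y\|_q\le2\}}.$$
Let $y=\mathbb E[Y\mid\boldsymbol\mu]$ and $y'=\mathbb E[Y'\mid\boldsymbol\mu]$. As $d\to\infty$, the law of large numbers gives $\|Y\|_q^q\to1$ and $\|y\|_q^q\to\mathbb E|\gamma|^q>\eta$ in probability. Since $\|Y\|_q\le b$,
$$\mathbb E\|y-y'\|_q\to0,\qquad\mathbb P(\|y'\|_q^q>\eta)\to1.\tag{3.4}$$

Put $G=\frac14\Gamma_d^*Y'$ and $g=\frac14\Gamma_d^*y'$. Both have norm at most $1/2$. Define $f$ by $f(0)=0$ and $f'(s)=\min\{1,\max\{0,s+3/2\}\}$, so that $f$ is convex and $\inf f=-1$. For fixed $\boldsymbol\mu$, let $\xi=Y$ and
$$j(\xi,u)=f(g[u])+(G(\xi)-g)[u].\tag{3.5}$$
Then $\mathcal J(u)=f(g[u])$ and $j_u=G-(1-f'(g[u]))g$, so $j$ is admissible. Whenever $g[u]\ge-1/2$, we have $j_u=G$ and $\mathcal J'(u)=g$.

*The iterates.* Let $\tilde v_n=\Phi_n(G(\xi_{n,1}),\dots,G(\xi_{n,m}),\zeta)$. On the event
$$\sum_{n\le N}t_n|g[\tilde v_n]|\le\tfrac12,\tag{3.6}$$
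induction shows that $v_n=\tilde v_n$ and $\mathcal J'(u_n)=g$ for all $n\le N$.

Fix $n$, and condition only on $\zeta$ and the $n$th batch $\xi_{n,1},\dots,\xi_{n,m}$. This determines $x=\Gamma_d\tilde v_n$, and $\|x\|_p\le1$. The means $\bar\mu_i$ remain independent, and their conditional expectations $\hat\gamma_i$ are distributed as $\hat\gamma$. Apply Hölder's inequality to the conditional mean of $\langle y,x\rangle$, and bound its conditional variance by $b^2d^{-2/q}\|x\|_2^2$. This gives
$$\mathbb E|\langle y,x\rangle|\le\mathbb E\Big(\frac1d\sum_i|\hat\gamma_i|^q\Big)^{1/q}+b\,d^{-1/q}\,\mathbb E\|x\|_2\le\frac1\lambda+b\,d^{-\min\{1/2,1/q\}}.$$
By (3.4), $\mathbb E|g[\tilde v_n]|\le1/(8T)+o(1)$, uniformly in $n$. Markov's inequality shows that (3.6) fails with probability at most $1/4+o(1)$.

For large $d$, both (3.6) and $\|g\|\ge\eta^{1/q}/(4\kappa)$ therefore hold with probability at least $1/2$. The same is then true conditionally on some value of $\boldsymbol\mu$, which we fix. Finally, $(q-1)/q=1/p$ and $\log\lambda\le2\log T$. ∎

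**Remark 3.5.** The proof does not use square-summability of the step sizes. It also permits iterates $u_{n+1}=\sum_{i\le n}a_{n,i}v_i$ with $|a_{n,i}|\le t_i$, however the coefficients are chosen. Thus bounded line searches and averaging of iterates do not remove the floor.

The theorem also applies beyond $L^p$. By the Maurey–Pisier theorem [13], a Banach space which fails to have Rademacher type $q\in(1,2)$ contains $2$-isomorphic copies of every $\ell_q^d$. If $\mathcal X^*$ is such a space, then (G1) holds and every fixed batch size has a positive floor. This includes $\mathcal X=W^{1,\infty}(U)$, proposed in [3] for shape optimization.

### 3.3. An optimal rule for $p>2$

In this subsection $1<q<2$. We seek an estimator of $\operatorname{sgn}(\gamma)|\gamma|^{q-1}$ with very small bias, where $\gamma$ is the mean of a real random variable. We first estimate complex exponentials of $\gamma$.

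Let $y$ be a real random variable with mean $\bar y$. On the complex $L^2$ space of its law, let $Z$ be multiplication by
$$z(y)=\frac{1+\mathrm iy}{1-\mathrm iy}.$$
Let $\Pi$ be the orthogonal projection onto constants, and let $R=2\Pi-I$. Both $R$ and $Z$ are unitary. The next lemma adapts [8] to variables with only a $q$th moment.

**Lemma 3.6.** *Let $k\ge1$ be an integer, and suppose that $b^2:=k^{2-q}\mathbb E|y|^q<\infty$. Then*
$$\big|\langle(RZ)^k\mathbf1,\mathbf1\rangle-e^{2\mathrm ik\bar y}\big|\le6b(1+k|\bar y|).$$

*Proof.* We may assume $b\le1$. Put $\chi=\mathbf1_{\{|y|>k\}}$ and $\psi=(1-\mathrm iy)(1-\chi)$. Then
$$\mathbb E\chi\le\frac{b^2}{k^2},\qquad\mathbb E[|y|\chi]\le\frac{b^2}k,\qquad\|\psi-\mathbf1\|^2\le\mathbb E\min\{y^2,k^2\}\le b^2,$$
and $|\bar y|\le b^{2/q}\le b$. Since $Z\psi=(1+\mathrm iy)(1-\chi)$,
$$RZ\psi-\psi-2\mathrm i\bar y=2(\chi-\mathbb E\chi)-2\mathrm i\,\mathbb E[y\chi].$$
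The right side has norm at most $4b/k$. Using $|e^{2\mathrm i\bar y}-1-2\mathrm i\bar y|\le2\bar y^2$ and $\|\psi\|\le2$, we obtain
$$\|RZ\psi-e^{2\mathrm i\bar y}\psi\|\le\frac{4b}k+2|\bar y|b+4\bar y^2\le\frac{4b}k+6|\bar y|b.$$
By unitarity, the error after $k$ applications is at most $k$ times this. Replacing $\psi$ by $\mathbf1$ costs a further $2b$. ∎

This inner product has a bounded unbiased estimator from ordinary samples.

**Lemma 3.7.** *Let $k,r\ge1$ be integers and $A=e^{\pi^2k/r}$. There is a continuous $\Psi\colon\mathbb R^{kr+1}\to\mathbb C$ with*
$$|\Psi(\mathbf y)|\le A,\qquad|\Psi(\mathbf y)-1|\le2kA\|\mathbf y\|_\infty,$$
*such that, for independent copies $y_0,\dots,y_{kr}$ of any real random variable $y$,*
$$\mathbb E\Psi(y_0,\dots,y_{kr})=\langle(RZ)^k\mathbf1,\mathbf1\rangle.$$

*Proof.* On functions of $\mathbf y=(y_0,\dots,y_{kr})$, let $Z_0$ multiply by $z(y_0)$, and let $S_i$ exchange $y_0$ and $y_i$. With $\alpha=e^{\mathrm i\pi/r}$, define
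$$M_i=\alpha I+(1-\alpha)S_i,\qquad B_l=M_{lr}\cdots M_{(l-1)r+1}Z_0,\qquad F=B_k\cdots B_1\mathbf1.$$
Let $\Psi(\mathbf y)$ be the average of $F$ over all permutations of $\mathbf y$.

*The mean.* Write $\mathsf Ef$ for the function of $y_0$ obtained by integrating out the other variables. Clearly $\mathsf EZ_0f=Z\mathsf Ef$. In the product defining $F$, each $M_i$ acts on a function $f$ which does not depend on $y_i$. For such $f$ we have $\mathsf ES_if=\Pi\mathsf Ef$. Moreover,
$$(\alpha I+(1-\alpha)\Pi)^r=\Pi+\alpha^r(I-\Pi)=R.$$
Hence $\mathsf EF=(RZ)^k\mathbf1$. Since $\mathbb E\Psi=\mathbb EF$, the identity follows.

*The bounds.* Fix $\mathbf y$, and work in $L^2$ of its permutation orbit with the uniform probability measure. There $Z_0$ is unitary and $S_i$ is a self-adjoint involution. Thus $M_i$ is normal with spectrum in $\{1,2\alpha-1\}$, and
$$\|M_i\|^2\le5-4\cos(\pi/r)\le e^{2\pi^2/r^2}.$$
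There are $kr$ such factors, so $|\Psi(\mathbf y)|\le\|F\|\le A$.

As $M_i\mathbf1=\mathbf1$, we also have
$$F-\mathbf1=\sum_{l=1}^kB_k\cdots B_{l+1}\,M_{lr}\cdots M_{(l-1)r+1}(Z_0\mathbf1-\mathbf1).$$
Since $|z(y)-1|\le2|y|$, each term has norm at most $2A\|\mathbf y\|_\infty$. ∎

**Proposition 3.8.** *With $k,r,A$ as above, there is a continuous $\phi\colon\mathbb R^{kr+1}\to\mathbb R$ satisfying $|\phi(w)|\le C_1A\|w\|_\infty^{q-1}$, where $C_1$ depends only on $q$. For independent copies $W_0,\dots,W_{kr}$ of any $W\in L^q$ with mean $\gamma$,*
$$\gamma\,\mathbb E\phi(W_0,\dots,W_{kr})\ge\tfrac12|\gamma|^q-Ck^{-2(q-1)}\mathbb E|W|^q.\tag{3.7}$$

*Proof.* Let $c_q=\int_0^\infty s^{-q}\sin s\,ds>0$, and define
$$\phi(w)=\frac1{c_q}\int_0^\infty\operatorname{Im}\Psi\Big(\frac{sw}{2k}\Big)\,s^{-q}\,ds.$$
By Lemma 3.7, the integrand is bounded in absolute value by $A\min\{1,s\|w\|_\infty\}s^{-q}$. This proves continuity and the growth bound, and justifies taking expectations under the integral.

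Put $\varepsilon^q=k^{-2(q-1)}\mathbb E|W|^q$, which we may assume positive. Lemma 3.6 with $y=sW/(2k)$ shows that
$$e(s):=\Big|\mathbb E\operatorname{Im}\Psi\Big(\frac{sW_0}{2k},\dots,\frac{sW_{kr}}{2k}\Big)-\sin(s\gamma)\Big|\le\min\big\{2,\ 6(s\varepsilon)^{q/2}(1+s|\gamma|)\big\}.$$
Let $h=\varepsilon^{1/3}(\varepsilon+|\gamma|)^{2/3}$, so that $\varepsilon\le h\le\varepsilon+|\gamma|$. For $s\le1/h$,
$$1+s|\gamma|\le\frac{2(\varepsilon+|\gamma|)}h=2\Big(\frac h\varepsilon\Big)^{1/2}\le2\Big(\frac h\varepsilon\Big)^{q/2}.$$
Thus $e(s)\le12\min\{1,(sh)^{q/2}\}$ for all $s>0$. Integrating against $s^{-q}$ gives
$$\big|\mathbb E\phi-\operatorname{sgn}(\gamma)|\gamma|^{q-1}\big|\le Ch^{q-1}.$$
If $|\gamma|/\varepsilon$ exceeds a sufficiently large constant, then $C|\gamma|h^{q-1}\le\frac12|\gamma|^q$. Otherwise $|\gamma|h^{q-1}\le C\varepsilon^q$. In either case (3.7) follows. ∎

We can now define the rule. Assume (G2), and choose $k,r$ with $kr+2\le m$. Given samples $G_1,\dots,G_m$, apply $\phi$ pointwise to functions in $L^q(\nu)$ and set
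$$V=Q\big[\phi(Q^*G_1,\dots,Q^*G_{kr+1})\big],\qquad v=-D^{-2}G_m[V]\,V,\qquad D=C_1Am^{1/p}.\tag{3.8}$$
Since $p(q-1)=q$, the growth bound shows that $V$ depends continuously on the samples and that
$$\|V\|\le C_1A\Big(\sum_{i<m}\|G_i\|^q\Big)^{1/p}.\tag{3.9}$$
In particular, $\|v\|\le1$ for samples in the unit ball.

For $1<p<2$ we use instead the two-sample rule
$$v=-Q\big[\,|Q^*G_1|^{q-2}\,Q^*G_2\,\big].\tag{3.10}$$
By Hölder's inequality, it satisfies $\|v\|\le\|G_1\|^{q-2}\|G_2\|$.

### 3.4. Convergence

**Lemma 3.9.** *Assume (G2). Let the samples be independent copies of $G$, with mean $g$ and $\mathbb E\|G\|^{2q}\le\sigma^{2q}$. For both rules, $\mathcal K:=\mathbb E\,g[v]\le0$. If $p>2$, rule (3.8) satisfies*
$$\|g\|^q\le C\big(k^{-2(q-1)}\sigma^q+D\sqrt{-\mathcal K}\,\big).\tag{3.11}$$
*If $p<2$, rule (3.10) satisfies*
$$\|g\|^q\le\kappa^q\sigma^{q(1-\vartheta)}(-\mathcal K)^\vartheta,\qquad\vartheta=\min\{1,(q-1)/2\}.\tag{3.12}$$

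*Proof.* Take a jointly measurable version of $H=Q^*G$. Its pointwise mean is $\gamma=Q^*g$.

For rule (3.8), $G_m$ is independent of $V$. By (2.1), $\mathcal K=-D^{-2}\mathbb E(g[V])^2$. Integrating (3.7) against $\nu$ gives
$$D\sqrt{-\mathcal K}\ge\mathbb E\,g[V]\ge\tfrac12\|\gamma\|_q^q-Ck^{-2(q-1)}\sigma^q.$$
Together with (G2), this proves (3.11).

For rule (3.10), independence gives $-\mathcal K=\int\gamma^2\,\mathbb E|H|^{q-2}\,d\nu$. If $q\ge3$, this is at least $\|\gamma\|_q^q$ by Jensen's inequality. If $2<q<3$, then $\vartheta(q-2)+(1-\vartheta)q=1$, so Hölder's inequality gives, pointwise,
$$|\gamma|^q\le|\gamma|^{2\vartheta}\,\mathbb E|H|\le\big(\gamma^2\,\mathbb E|H|^{q-2}\big)^\vartheta\big(\mathbb E|H|^q\big)^{1-\vartheta}.$$
Integrating and applying Hölder's inequality again proves (3.12). ∎

**Theorem 3.10.** *Assume (G2). If $p>2$ and $T_N\ge\max\{3,m^4\}$, then*
$$\mathcal R(m,N)\le C(m\min\{m,\log T_N\})^{-1/p}.$$
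*If $p<2$, then $\mathcal R(2,N)\le CT_N^{-1/\max\{q,2p\}}$. Both bounds are attained by rules with $\mathcal K_n\le0$ on every admissible problem.*

*Proof.* We use Lemma 3.9 conditionally on $\mathcal F_n$, with $\sigma=1$. For $p<2$, the claim follows from (3.12), Lemma 2.4 and Jensen's inequality, since $\vartheta/q=1/\max\{q,2p\}$.

Let $p>2$, $T=T_N$ and $\ell=\min\{m,\log T\}$. If $m\ell<400$, take $v_n=0$ and use $\|\mathcal J'\|\le1$. Otherwise use (3.8) with
$$k=\big\lfloor\sqrt{m\ell}/20\big\rfloor,\qquad r=\lfloor(m-2)/k\rfloor.$$
Then $\sqrt{m\ell}/40\le k\le m/20$ and $r\ge m/(2k)$. Hence $\log A\le2\pi^2k^2/m\le\ell/20$, and so $A\le T^{1/20}$.

By (3.11) and Lemma 2.4,
$$\mathbb E\min_{n\le N}\|\mathcal J'(u_n)\|^q\le C\big(k^{-2(q-1)}+DT^{-1/2}\big).$$
The second term is at most a constant times the first, because $m\le T^{1/4}$ gives
$$Dk^{2(q-1)}\le CT^{1/20}m^{3/2}\log T\le CT^{17/40}\log T\le CT^{1/2}.$$
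Taking $q$th roots and using Jensen's inequality yields the bound $Ck^{-2/p}\le C(m\ell)^{-1/p}$. ∎

The formulas (3.8) and (3.10) also make sense for unbounded samples. This allows a local statement, closer to the setting of [3].

**Theorem 3.11.** *Assume (G2). Let $B\subset\mathcal X$ be closed and convex. Suppose that on $B$ the functional $\mathcal J$ is bounded below, its derivative $\mathcal J'=\mathbb E[j_u]$ is Lipschitz, and $\mathbb E\|j_u(\cdot,u)\|^{2q}\le\sigma^{2q}$.*

*If $p>2$, let $m\ge3$ and use (3.8) with $k=m-2$ and $r=1$. If $p<2$, use (3.10). Then, almost surely on the event that all iterates lie in $B$, the sequence $\mathcal J(u_n)$ converges and*
$$\limsup_{n\to\infty}\|\mathcal J'(u_n)\|\le\begin{cases}C\sigma m^{-2/p}&\text{if }p>2,\\0&\text{if }p<2.\end{cases}$$

*Proof.* There is a finite $b$ such that $\mathbb E[\|v_n\|^2\mid\mathcal F_n]\le b^2$ whenever $u_n\in B$. For (3.8) this follows from (3.9), independence and $4/p<2$. For (3.10) it follows from the bound stated after that formula. Also $\|\mathcal J'\|\le\sigma$ on $B$.

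Consider the series
$$\sum_nt_n^2\|v_n\|^2,\qquad\sum_nt_n\big(\mathcal J'(u_n)[v_n]-\mathcal K_n\big),\qquad\sum_nt_n\big(\|v_n\|-\mathbb E[\|v_n\|\mid\mathcal F_n]\big),$$
keeping only the terms with $u_n\in B$. The first has finite expectation, and the other two are martingales bounded in $L^2$. All three therefore converge almost surely. Fix an outcome for which they converge and the iterates remain in $B$.

If $L$ is the Lipschitz constant of $\mathcal J'$ on $B$, then
$$\big|\mathcal J(u_{n+1})-\mathcal J(u_n)-t_n\mathcal J'(u_n)[v_n]\big|\le\tfrac L2t_n^2\|v_n\|^2.$$
Since $\mathcal K_n\le0$ and $\mathcal J$ is bounded below, it follows that $\sum t_n(-\mathcal K_n)<\infty$ and that $\mathcal J(u_n)$ converges.

Let $a$ exceed the claimed bound, and put $I=\{n:\|\mathcal J'(u_n)\|>a\}$. By Lemma 3.9, $-\mathcal K_n$ is bounded away from zero on $I$. Hence $\sum_{n\in I}t_n<\infty$. As $\sum t_n=\infty$, every $n\in I$ has a first later index $n'\notin I$. Convergence of the third series gives, as $n\to\infty$ in $I$,
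$$\|\mathcal J'(u_n)\|\le a+L\sum_{n\le i<n'}t_i\|v_i\|\le a+Lb\sum_{i\in I,\ i\ge n}t_i+o(1)=a+o(1).$$
Letting $a$ decrease to the claimed bound completes the proof. ∎

## 4. Applications

We now verify (G1) and (G2) for the two spaces used in [3]. Together with Theorems 3.4 and 3.10, this proves the Main Theorem. The lower bounds concern the worst admissible problem on each space, and make no claim about the particular PDE functionals of [3]. Let $U\subset\mathbb R^{d_0}$ be a bounded Lipschitz domain.

### 4.1. Application 1 (the control space $L^p$)

Let $\mathcal X=L^p(U)$. Condition (G2) holds with $Q=I$, so both rules act pointwise on the functions representing the sampled derivatives.

For (G1), choose unit vectors $f_1,\dots,f_d$ with disjoint supports, and set
$$(\Gamma_du)_i=\int_U|f_i|^{p-2}f_i\,u\,dx.$$
Hölder's inequality on each support gives $\|\Gamma_d\|\le1$. The map $a\mapsto\sum a_if_i$ is an isometric right inverse of $\Gamma_d$. Hence $\Gamma_d^*$ is an isometry.

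### 4.2. Application 2 ($W_0^{1,p}$ and the $p$-Laplacian)

Let $\mathcal X=W_0^{1,p}(U)$, with norm $\|\nabla u\|_p$.

**Verifying (G1).** Choose unit vectors $f_i\in C_c^\infty(U)$ with disjoint supports, and set
$$(\Gamma_du)_i=\int_U|\nabla f_i|^{p-2}\nabla f_i\cdot\nabla u\,dx.$$
As above, $\|\Gamma_d\|\le1$ and $\Gamma_d^*$ is an isometry.

**Verifying (G2).** We use two classical results [17, Chapters V and VI]. The Bessel potential $(I-\Delta)^{-1/2}$ is an isomorphism from $L^p(\mathbb R^{d_0})$ onto $W^{1,p}(\mathbb R^{d_0})$. The exterior $U_e=\mathbb R^{d_0}\setminus\overline U$ has a bounded linear extension operator $E\colon W^{1,p}(U_e)\to W^{1,p}(\mathbb R^{d_0})$.

Since $U$ is Lipschitz, the functions in $W^{1,p}(\mathbb R^{d_0})$ which vanish on $U_e$ are exactly the extensions by zero of elements of $\mathcal X$. Thus
$$w\mapsto\big(w-E(w|_{U_e})\big)\big|_U$$
is a bounded surjection onto $\mathcal X$. Compose it with the Bessel potential and normalize to obtain $Q$. The open mapping theorem supplies $\kappa$.

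For $p>2$, the random $p$-Laplace energy of [3] is $j(\xi,u)=\frac1p\|\nabla(u+g_0(\xi))\|_p^p$. It is nonnegative and satisfies $\|j_u\|\le(\|u\|+\|\nabla g_0\|_p)^{p-1}$. On the ball of radius $R_0$ about zero, $j_u$ is Lipschitz with constant $(p-1)(R_0+\|\nabla g_0\|_p)^{p-2}$. Therefore Theorem 3.11 applies on every such ball, provided that $\mathbb E\|\nabla g_0\|_p^{2p}<\infty$.

### 4.3. A comparison with SSD

Let $p>2$, and let $\mathcal X$ be either space above. A simple example shows that SSD for the batch mean does not attain the optimal floor.

Let $d$ be the smallest integer exceeding $2^{q/(2-q)}m$, so that $d>2m$. With $\iota$ uniform on $\{1,\dots,d\}$, use the problem (3.5) with
$$G=\Gamma_d^*\Big(\frac{e_\iota}3-\frac{(1,\dots,1)}{6d}\Big),\qquad g=\mathbb EG=\Gamma_d^*\frac{(1,\dots,1)}{6d}.$$
It is admissible because $\|G\|\le1/2$.

Write a batch mean as $\Gamma_d^*a$. At least $d-m$ coordinates of $a$ equal $-1/(6d)$. At most $m$ are positive, and these sum to at most $1/3$. By concavity and the choice of $d$,
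$$\sum_i\operatorname{sgn}(a_i)|a_i|^{q-1}\le3^{1-q}m^{2-q}-\frac d2(6d)^{1-q}<0.$$
Since $\Gamma_d^*$ is an isometry, equality in Hölder's inequality shows that the steepest descent direction $v$ satisfies
$$(\Gamma_dv)_i=-\operatorname{sgn}(a_i)|a_i|^{q-1}/\|a\|_q^{q-1}.$$
Hence $g[v]>0$ for every batch. The energy increases at every step, and
$$\|\mathcal J'(u_n)\|=\tfrac16d^{-1/p}\ge c\,m^{-1/p}\qquad\text{for all }n.$$
For $p=4$, SSD can therefore stall at order $m^{-1/4}$, while the optimal floor has order $m^{-1/2}$.

## 5. Conclusion

For memoryless rules on $L^p$ and $W_0^{1,p}$, one extra sample secures the sign condition $\mathcal K_n\le0$. Whether the derivative can be driven to zero uniformly over admissible problems depends on $p$. One sample suffices for $p=2$, by SGD. Exactly two are needed for $1<p<2$. No fixed number suffices for $2<p<\infty$, where the best floor has order $m^{-2/p}$.

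Several questions remain.

- For $p>2$, we have not determined the optimal error when $T_N<m^4$.
- Rule (3.8) involves an integral and an average over permutations. We make no claim about its computational efficiency, and a practical version would be of interest.
- The hard problems depend on $N$, and their dimension is not explicit. A quantitative version would show how the floor appears under finite element refinement.
- It remains to characterize the Banach spaces in which some fixed batch size suffices. By Remark 3.5, the dual must have every Rademacher type below $2$.
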